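# A Short Proof That Mutual Information Has Infinite Minimax Risk over Copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information (MI) is a popular measure of nonlinear dependence, but its estimates are often unreliable. Ding, Dy, Li and Chang (2017) explained this with a minimax theorem. Over copula densities that are Lipschitz wherever they lie below a fixed level, every estimator of MI has infinite worst-case risk, and the same holds for the copula distances $CD_\alpha$ with $\alpha>1$. We prove this theorem with one explicit perturbation and one pointwise inequality between densities. The perturbation is continuous and has zero marginals, so the perturbed densities need no correction. No Hellinger distance or minimax theory is used, and all the measures are treated at once. We also determine exactly which smoothness constants the theorem allows, and give short proofs of the companion results on the Linfoot correlation and the robust copula dependence.

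**Keywords:** mutual information, copula, dependence measure, minimax risk

## 1. Introduction

Filter methods for feature selection rank variables by their estimated dependence on a response. A useful dependence measure should therefore treat different forms of relationship alike (Reshef et al., 2011), and it should be possible to estimate. Kinney and Atwal (2014) recommended MI on the first ground. Ding et al. (2017), extending Ding and Li (2013) and Chang et al. (2016), studied the second. Since many standard copula densities are unbounded, they imposed smoothness only where the density is below a fixed level. Their main theorem (Theorem 4 there) states that MI and $CD_\alpha$, $\alpha>1$, then have infinite minimax risk. In contrast, the robust copula dependence (RCD) can be estimated uniformly well.

Their proof applies the method of Le Cam (1973) in the form given by Donoho and Liu (1991). It builds two piecewise constant densities on diagonal strips, expands their Hellinger distance, and computes the changes in MI and in $CD_\alpha$ separately. The two densities are not continuous and do not have uniform marginals. They must therefore be interpolated and then transformed into copulas, and one must argue that the estimates survive both operations.

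The underlying statistical idea is classical: a contamination too rare to be sampled can move a functional arbitrarily far (Bahadur and Savage, 1956; Donoho, 1988). Reshef et al. (2014) used a small contamination to show that MI is discontinuous, and McAllester and Stratos (2020) used one to limit lower confidence bounds. The closest argument to ours is that of Pichler et al. (2020). They give a short proof that entropy cannot be estimated over a convex family on which it is unbounded, and they sketch an analogue for MI without smoothness constraints. Their results do not apply directly here, because mixing can bring a steep peak below the fixed level, so the family is not convex. The remaining task is to find a contamination that stays in the family. We borrow the statistical idea from these works and supply such a contamination in one formula.

This paper contributes: (1) a short, self-contained proof of the main theorem of Ding et al. (2017); (2) the exact range of constants for which that theorem holds; and (3) short proofs of the companion bounds for the Linfoot correlation and for RCD.

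Section 2 defines the measures and the families of copulas. Section 3 states the results, and Section 4 concludes. Appendix A contains the whole proof of the main theorem. Appendices B to D prove the supplementary results.

## 2. Dependence Measures and Copula Families

In this section, we fix the notation and make one implicit hypothesis of the theorem explicit.

### 2.1 Copula-based Measures

Let $I=(0,1)$. A copula density is a probability density $c$ on $I^2$ with uniform marginals. We consider measures of the form

$$T(c)=\int_{I^2}\psi(c(\mathbf z))\,d\mathbf z,\qquad \psi\ge0\text{ continuous on }[0,\infty),\qquad \lim_{t\to\infty}\frac{\psi(t)}{t}=\infty. \tag{1}$$

Since $\int c=1$, the choice $\psi(t)=t\log t-t+1$ gives $\mathrm{MI}=\int c\log c$. The choice $\psi(t)=|t-1|^\alpha$ with $\alpha>1$ gives $CD_\alpha$. We also consider two bounded measures, the Linfoot correlation and RCD:

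$$\mathrm{MIcor}=\sqrt{1-e^{-2\mathrm{MI}}},\qquad \mathrm{RCD}=\frac12\int|c-1|=\int(1-c)_+.$$

### 2.2 Smoothness Below a Level

Fix $M>1$ and $M_1>0$, and put $A_M=\{\mathbf z:c(\mathbf z)<M\}$. The condition of Ding et al. (2017) is

$$|c(\mathbf z_1)-c(\mathbf z_2)|\le M_1\|\mathbf z_1-\mathbf z_2\|_1\qquad\text{for all }\mathbf z_1,\mathbf z_2\in A_M. \tag{2}$$

Let $\mathfrak D$ be the family of copula densities satisfying (2), and let $\mathfrak C$ consist of its continuous members. Their term "continuous copulas" could describe either family, although their proof works with $\mathfrak C$. We treat both.

**Definition 1** *A base of either family is a member $c_0$ such that $\inf_Q c_0>M$ for some closed axis-parallel square $Q\subset I^2$ of area $|Q|>0$.*

The family $\mathfrak D$ always has a base. Write

$$D_m=\bigcup_{j=1}^m\Big[\frac{j-1}{m},\frac jm\Big)^2$$

for the union of the diagonal cells of the $m\times m$ grid. For an integer $m>M$, the copula density

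$$1-M/m+M\,\mathbf 1_{D_m} \tag{3}$$

is a constant greater than $M$ on $D_m$ and a constant less than $1$ elsewhere. Hence it is a base.

By continuity, any member of $\mathfrak C$ that exceeds $M$ at some point is a base. If there is no such member, we call $\mathfrak C$ *degenerate*. In that case $\mathrm{MI}\le\log M$ and $CD_\alpha\le M^\alpha$ on all of $\mathfrak C$, so the zero estimator has finite risk. Nondegeneracy is thus necessary for the theorem to be true, and the original construction also presupposes it. The next lemma, which the main proof does not use, expresses it in terms of the constants.

**Lemma 2** *Let $H=1+M_1/2$ if $M_1\le2$, and $H=\sqrt{2M_1}$ otherwise. Then $\mathfrak C$ is nondegenerate if and only if $M<H$. In that case it has a bounded base.*

The proof is in Appendix B.

## 3. Minimax Estimation Errors

An estimator is a real-valued measurable function of independent observations $\mathbf Z_1,\dots,\mathbf Z_n$ with density $c$. We write $E_c$ for the corresponding expectation.

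### 3.1 Lower Bounds for Mutual Information and $CD_\alpha$

The following statement contains Theorem 4 of Ding et al. (2017).

**Theorem 3** *Let $\mathfrak F$ be $\mathfrak D$ or a nondegenerate $\mathfrak C$, and let $T$ be as in (1). For every $n$ and every estimator $\hat T$,*

$$\sup_{c\in\mathfrak F}E_c|\hat T-T(c)|=\infty.$$

*In particular, this holds for $T=\mathrm{MI}$ and for $T=CD_\alpha$ with any $\alpha>1$.*

The proof is in Appendix A. It changes a base only inside $Q$, where (2) imposes no constraint. The change preserves continuity and both marginals exactly, which removes the two correction steps of the original proof. The new density is at least a fixed multiple of the base, which replaces the Hellinger expansion and the Donoho–Liu bound. Only the growth of $\psi$ is used, so MI and $CD_\alpha$ need no separate calculations.

If the base is bounded, so is every density in the proof. The result therefore does not depend on copulas with $T(c)=\infty$. It extends to higher dimensions by appending independent uniform coordinates.

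The same densities also give Theorem 5 of Ding et al. (2017), for which the original proof modified the construction.

**Theorem 4** *Let $\mathfrak F$ be as in Theorem 3, and let $c_0$ be any bounded base. For every $n$ and every estimator $\hat T$,*

$$\sup_{c\in\mathfrak F}E_c|\hat T-\mathrm{MIcor}(c)|\ \ge\ \frac{1-\mathrm{MIcor}(c_0)}{2}\ >0.$$

*Over $\mathfrak D$, the minimax risk is exactly $1/2$.*

The proof is in Appendix C.

### 3.2 Upper Bounds for RCD

To complete the comparison, let $\mathfrak C_d$ be the family of continuous copula densities on $I^d$, $d\ge2$, that satisfy (2). Given a density estimate $\hat c$, put $\widehat{\mathrm{RCD}}=\int_{I^d}(1-\hat c)_+$. This is the plug-in estimator analyzed in Appendices C and D of Ding et al. (2017). We do not treat the sample-average formula in their main text. Balls are Euclidean, and $v_d$ is the volume of the unit ball.

**Theorem 5** *Let $c\in\mathfrak C_d$.*

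*(a) Let $\hat c(\mathbf z)=(nh^d)^{-1}\sum_iK((\mathbf Z_i-\mathbf z)/h)$, where $K$ is a probability density on the unit ball with $\mu_2^2=\int K^2<\infty$. If $2\sqrt d\,M_1h<M-1$, then*

$$E_c|\widehat{\mathrm{RCD}}-\mathrm{RCD}|\le\sqrt d\,M_1h+\frac{\mu_2}{\sqrt{nh^d}}+2dh.$$

*(b) Let $\hat c(\mathbf z)=k/(nv_dR^d)$, where $R$ is the distance from $\mathbf z$ to its $k$-th nearest observation. Suppose that $c$ is twice continuously differentiable on $A_M$, with Hessian of operator norm at most $L$. Let $0<\epsilon<1$ and $\rho=(k/(nv_d\epsilon))^{1/d}$. If $2\sqrt d\,M_1\rho<M-1$, then*

$$E_c|\widehat{\mathrm{RCD}}-\mathrm{RCD}|\le L\rho^2+4\sqrt{2/k}+\epsilon+4d\rho\,\epsilon^{1/d}.$$

The proof, in Appendix D, avoids the asymptotic expansions of Mack and Rosenblatt (1979) used in the original. The two parts correspond to Theorems 6 and 7 of Ding et al. (2017). The last term in each bound accounts for the boundary of the cube, which their proofs do not address. Some such term is needed in (a): even for $c\equiv1$, the estimate places expected mass of order $h$ outside the cube, however small $M_1$ is.

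Part (a) has the same order as their bound. For $d=2$, the inequality $8\rho\sqrt\epsilon\le16\rho^2+\epsilon$ turns (b) into their bound $\tilde c_1k/(n\epsilon)+\tilde c_2/\sqrt k+2\epsilon$. For $d>2$, we obtain their bound only with the boundary term added.

## 4. Conclusions and Discussions

The infinite risk of MI has a local cause. On a square where the density exceeds $M$, an arbitrarily small mass can be concentrated without limit while the marginals stay fixed. Every superlinear measure diverges under this operation, although the sample is almost unaffected. RCD depends only on $\min(c,1)$, which the operation leaves unchanged. The proof never uses the form of the inequality in (2), so it also applies to any other constraint on the restriction of $c$ to $A_M$, provided a base exists.

## Appendix A. Proof of Theorem 3

Take a base $c_0$ with its square $Q$, and choose $0<\eta<1$ so that $c_0>M+\eta$ on $Q$. Give $Q$ coordinates $(x,y)\in[0,1]^2$ by translating and scaling. For $m\ge1$, set

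$$c_m=c_0+\eta w_m,\qquad w_m=\sin^2(\pi mx)\,\sin^2(\pi my)\,\big(m\mathbf 1_{D_m}(x,y)-1\big)\ \text{ on }Q,$$

with $w_m=0$ outside $Q$.

*First, $c_m\in\mathfrak F$.* The product of sines vanishes on every grid line, including the boundary of $Q$, so $w_m$ is continuous. The function $\sin^2(\pi my)$ has integral $1/(2m)$ over each grid interval and $1/2$ over $[0,1]$. Hence $\int w_m\,dy=0$, and likewise $\int w_m\,dx=0$. Since $w_m\ge-1$, we have $c_m>M$ on $Q$. Thus $c_m$ is a copula density with the same set $A_M$ as $c_0$ and the same values there. It is continuous if $c_0$ is.

*Second, $T(c_m)\to\infty$.* On the middle half of each grid interval, the squared sine is at least $1/2$. So $c_m\ge1+\eta(m-1)/4\ge\eta m/4$ on a quarter of each diagonal cell, a set of total area $|Q|/(4m)$. As $\psi\ge0$,

$$T(c_m)\ \ge\ \frac{\eta|Q|}{16}\ \inf_{t\ge\eta m/4}\frac{\psi(t)}{t}\ \longrightarrow\ \infty.$$

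*Finally, the risk diverges.* Since $w_m\ge-1$ and $c_0>1$ on $Q$, we have $c_m\ge(1-\eta)c_0$ everywhere. Multiplying over the $n$ observations gives

$$E_{c_m}|\hat T-T(c_m)|\ \ge\ (1-\eta)^n\,E_{c_0}|\hat T-T(c_m)|. \tag{4}$$

For every sample, $|\hat T-T(c_m)|\to\infty$ as $m\to\infty$. By Fatou's lemma, the right side of (4) tends to infinity. ∎

## Appendix B. Proof of Lemma 2

The number $H$ is chosen so that $\int_0^1(H-M_1u)_+\,du=1$.

Suppose that $M<H$. We use a density of the product form studied by Rodríguez-Lallena and Úbeda-Flores (2004):

$$c_0(u,v)=1+\frac{a(u)a(v)}{H-1},\qquad a(u)=(H-M_1u)_+-1.$$

The function $a$ is $M_1$-Lipschitz, has integral zero, and satisfies $a\ge-1$. Also $|a|\le H-1$, because $a(u)=M_1(1/2-u)$ when $M_1\le2$, and $H>2$ otherwise. Hence $c_0$ is bounded and nonnegative, has uniform marginals, and is $M_1$-Lipschitz in each variable. It tends to $H>M$ at the origin, so it is a base.

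For the converse, we first show that in any dimension

$$f=\min(c,M)\text{ is }M_1\text{-Lipschitz for }\|\cdot\|_1\text{ whenever }c\text{ is continuous and satisfies (2)}. \tag{5}$$

Only the case $c(\mathbf z_1)<M\le c(\mathbf z_2)$ needs an argument. Let $\mathbf z_*$ be the first point of the segment from $\mathbf z_1$ to $\mathbf z_2$ at which $c=M$. By (2) and continuity,

$$M-c(\mathbf z_1)\le M_1\|\mathbf z_*-\mathbf z_1\|_1\le M_1\|\mathbf z_2-\mathbf z_1\|_1,$$

which proves (5).

Now let $c$ be a base of $\mathfrak C$, and choose $(u_0,v_0)\in Q$ with $\int_0^1c(u,v_0)\,du=1$. By (5),

$$1>\int_0^1f(u,v_0)\,du\ge\int_0^1(M-M_1|u-u_0|)_+\,du\ge\int_0^1(M-M_1u)_+\,du.$$

The last step holds because $\int_0^{u_0}g+\int_0^{1-u_0}g\ge\int_0^1g$ for nonincreasing $g$. Therefore $M<H$. ∎

## Appendix C. Proof of Theorem 4

Take $c_m$ from Appendix A and put $\theta_m=\mathrm{MIcor}(c_m)$. Then $\theta_m\to1$, while $\theta_0<1$ because $c_0$ is bounded. Let $S$ be the worst-case risk of $\hat T$. The comparison used in (4) and the triangle inequality give

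$$2S\ge E_{c_0}|\hat T-\theta_0|+(1-\eta)^nE_{c_0}|\hat T-\theta_m|\ge(1-\eta)^n|\theta_m-\theta_0|.$$

Letting $m\to\infty$ and then $\eta\to0$ yields $2S\ge1-\theta_0$.

The base (3) of $\mathfrak D$ has $\mathrm{MI}\le(M+1)\log(M+1)/m$, which can be made arbitrarily small. Hence $S\ge1/2$ over $\mathfrak D$, and the constant estimator $1/2$ attains this value. ∎

## Appendix D. Proof of Theorem 5

Write $\gamma=\min(c,1)$. The estimation error is at most $\int_{I^d}|\min(\hat c,1)-\gamma|$.

We begin with a bias bound. Suppose that $B(\mathbf z,r)\subset I^d$ and $2\sqrt d\,M_1r<M-1$. For any weighted average $\bar c$ of $c$ over this ball,

$$|\min(\bar c,1)-\gamma(\mathbf z)|\le\sqrt d\,M_1r. \tag{6}$$

For the unweighted average, under the assumption in (b), the right side may be replaced by $Lr^2/2$. Indeed, if $c(\mathbf z)\le(M+1)/2$, then (5) places the ball inside $A_M$. The first bound then follows from (2), and the second from Taylor's formula, whose linear term averages to zero. Otherwise, (5) gives $c>1$ on the ball, and the left side of (6) is zero.

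**(a)** Let $\bar c=E_c\hat c$. The Cauchy–Schwarz inequality and the usual integrated variance bound give

$$\Big(E_c\int_{I^d}|\hat c-\bar c|\Big)^2\le\int_{I^d}\operatorname{Var}\hat c\le\frac1{nh^{2d}}\iint K^2\Big(\frac{\mathbf x-\mathbf z}h\Big)c(\mathbf x)\,d\mathbf z\,d\mathbf x\le\frac{\mu_2^2}{nh^d}.$$

It remains to bound $\int_{I^d}|\min(\bar c,1)-\gamma|$. Points within $h$ of the boundary contribute at most $2dh$. By (6), the others contribute at most $\sqrt d\,M_1h$.

**(b)** Put $r_t=(k/(nv_dt))^{1/d}$ and $b=L\rho^2/2$. Let $Y$ be $t/k$ times the number of observations in the closed ball $B(\mathbf z,r_t)$. Then $\hat c(\mathbf z)\ge t$ exactly when $Y\ge t$. The risk is therefore at most

$$\int_{I^d}\int_0^1p(\mathbf z,t)\,dt\,d\mathbf z,\qquad p(\mathbf z,t)=\Pr\big(\mathbf 1\{Y\ge t\}\ne\mathbf 1\{\gamma(\mathbf z)\ge t\}\big).$$

We use $p\le1$ on three sets of pairs $(\mathbf z,t)$:

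- Those with $t\le\epsilon$ contribute at most $\epsilon$.
- Those with $|t-\gamma(\mathbf z)|\le b$ contribute at most $L\rho^2$.
- Those whose ball leaves the cube contribute at most $\int_0^1 2d\,r_t\,dt\le4d\,r_1=4d\rho\,\epsilon^{1/d}$.

For any other pair, $r_t\le\rho$ and $s=|t-\gamma(\mathbf z)|-b$ lies in $(0,1)$. The scaled binomial variable $Y$ has mean $\bar c$, the average of $c$ over the ball, and variance at most $\bar c/k$. By the second form of (6), $\bar c$ lies on the same side of $t$ as $\gamma(\mathbf z)$, and $\delta=|\bar c-t|\ge s$. Chebyshev's inequality gives

$$p(\mathbf z,t)\le\frac{1+\delta}{k\delta^2}\le\frac2{ks^2}.$$

These pairs contribute at most $2\int_0^\infty\min\{1,2/(ks^2)\}\,ds=4\sqrt{2/k}$. Adding the four contributions proves (b). ∎
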